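# Combining Experts Fairly When the Population Reacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenders and employers adopt decision rules, and applicants respond to them. We ask whether an online combination of black-box experts can keep equalized odds under such a response. Against an unrestricted adversary, this is known to be incompatible with vanishing regret. We show that the two goals are compatible whenever the population reacts to the announced rules and not to the passage of time, even if the reaction is unknown and discontinuous. For two groups reacting to the rule in force, we determine the minimax rate: the larger of the fairness gap and the average regret is $T^{-1/4}$ after $T$ rounds, up to logarithmic factors. A polynomial-time algorithm attains it. For any number of groups reacting to the entire history of announcements, we prove a rate of $T^{-1/10}$.

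## 1 Introduction

Many consequential decisions rest on advisers that cannot be retrained, such as human assessors or purchased scoring tools. The institution that uses them decides only whose advice to follow. It would like that choice to be accurate, and to give different groups the same false positive and false negative rates. This requirement is called equalized odds [Hardt et al., 2016].

Sun et al. [2019] posed this problem for online decisions. They stressed that people react strategically to a decision process, so a combining rule must stay fair on a population that it helps to shape. Their algorithm, G-FORCE, is analyzed for i.i.d. arrivals, and its bound on unfairness does not tend to zero. At the other extreme, Blum et al. [2018] proved that equalized odds and vanishing regret are incompatible against an unrestricted adversary.

Reacting populations lie between these two settings. The difficulty is a form of Simpson's paradox. Two rules may each be fair on the applicants they attract while their combined record is unfair. Averaging therefore does not preserve fairness, and a single good rule need not exist (Section 5.1).

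We make three contributions.

(i) We give an efficient algorithm, SPARE (Sperner Probing And Replay of Experts), for two groups that react arbitrarily to the rule in force. Its fairness gap and its average regret to the best exactly fair combination are $\tilde O(T^{-1/4})$, with logarithmic dependence on the number of experts. The experts may be biased.

(ii) We prove a matching $\Omega(T^{-1/4})$ lower bound for all algorithms.

(iii) We show that both quantities still vanish polynomially for any number of groups, and for populations that remember every rule ever announced.

## 2 Related Work

For online group fairness, Blum et al. [2018] complement their impossibility theorem with a positive result for equal overall error rates. Guzmán et al. [2021] extend that result to unknown horizons. Chzhen et al. [2021] study online fairness through approachability. On a fixed distribution, our use of coin flips and cost-sensitive learning goes back to Hardt et al. [2016] and Agarwal et al. [2018].

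Reaction to a deployed rule is the subject of performative prediction [Perdomo et al., 2020]. Fairness in that model has been studied by Jin et al. [2024] and Somerstep et al. [2024]. Finding a single stable rule is hard [Anagnostides et al., 2026]. The closest result to ours is that of Farina and Perdomo [2026]: without constraints, no-regret learning gives a stable mixture at rate $T^{-1/2}$ for every reaction. Their reduction needs an algorithm that succeeds against unrestricted adversaries, and for equalized odds there is none.

Non-convex goals are an old obstacle in online learning [Mannor et al., 2009; Bernstein et al., 2014]. Lehrer and Solan [2006] showed that a player with bounded recall can be kept away from any closed set that contains no convex approachable set. The general idea of exploiting such an opponent is theirs.

We also borrow from fixed-point computation. Our search uses the cubical Sperner argument of Kuhn [1960] with divide and conquer, as in Chen and Deng [2008]. Our lower bound hides a path in the plane, as in Hirsch et al. [1989], Chen and Teng [2007] and Chen and Deng [2009]. What is new is that fair combination of any number of experts reduces to a planar search, and that it contains a noisy planar search.

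## 3 Setting and preliminaries

**Setting.** There is a set $\mathcal F$ of $d$ experts, which includes the constant rules $f_+$ (accept) and $f_-$ (reject). An *individual* consists of a group $z$, a label $y\in\{-,+\}$ and the decisions of all experts. There are two groups $A,B$, except in Section 4.3. A *policy* $\pi$ gives a distribution $\pi_z$ on $\mathcal F$ for each group.

The learner announces policies $\pi^1,\pi^2,\dots$, with repeats allowed, and keeps each in force as long as it likes. In each round $t=1,\dots,T$:

- An individual arrives and the group $z$ is observed.
- The learner follows an expert drawn from $\pi_z$, where $\pi$ is the policy in force.
- The label and all the experts' decisions are revealed.

**Definition 3.1 (Reactive population).** A reactive population has a settling time $H\ge1$ and a measurable map $D$ from finite sequences of policies to distributions on individuals. Each of these distributions gives probability at least $\beta>0$ to every subset $(z,y)$. In the first $H-1$ rounds of the $i$-th announcement, individuals are arbitrary. In its remaining rounds they are fresh draws from $D(\pi^1,\dots,\pi^i)$. The population is *memoryless* if this distribution depends only on $\pi^i$.

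The learner knows $T$, $H$ and $\beta$, but not $D$. The reaction may change group sizes, base rates and the behavior of every expert.

**Notation.** The *table* $M$ of a set of rounds records, for each subset $(z,y)$:

- the fraction $c_{z,y}$ of rounds that fall in the subset;
- the fraction $L_{z,y}$ that fall in it and on which the learner errs;
- the corresponding fraction $L_{f,z,y}$ for each expert $f$.

Tables are averaged entrywise. We write $M(\pi,q)$ for the expected table of policy $\pi$ on distribution $q$, and $M_T$ for the realized table of all $T$ rounds. The rates in group $z$ are
$$r_z=(\mathrm{FPR}_z,\mathrm{FNR}_z)=\Big(\frac{L_{z,-}}{c_{z,-}},\frac{L_{z,+}}{c_{z,+}}\Big).$$
The expert rates $r_{f,z}$ are defined in the same way, and $\mathcal R_z$ is their convex hull. Finally, $c_y=\sum_zc_{z,y}$ and $c=(c_-,c_+)$.

**Performance metric.** The smallest error of a fixed policy with exactly equalized odds on the same individuals is
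$$\mathrm{OPT}(M)=\min\Big\{c\cdot r: r\in\bigcap_z\mathcal R_z\Big\}.$$

**Definition 3.2 (Violation).** Let
$$\mathrm{Gap}(M)=\max_{z,z'}\|r_z-r_{z'}\|_\infty,\qquad \mathrm{Reg}(M)=\sum_{z,y}L_{z,y}-\mathrm{OPT}(M).$$
The violation is $V(M)=\max\{\mathrm{Gap}(M),\mathrm{Reg}(M)\}$. If some subset is empty, we set $V(M)=1$.

**Lemma 1 (The benchmark).** *If no subset is empty, then*
$$\mathrm{OPT}=\min_{(v_z)\in\prod_z\mathcal R_z}\sum_yc_y\max_zv_{z,y}=\max_{\lambda_z\in\mathbb R_+^2,\ \sum_z\lambda_z=c}\ \sum_z\min_f\lambda_z\cdot r_{f,z}.$$
*For two groups, $V$ is $O(1/\beta)$-Lipschitz in the maximum norm on tables with all $c_{z,y}\ge\beta/2$.*

**Multiplicative weights algorithm.** We use the following standard guarantee for multiplicative weights (MW).

**Theorem 1** [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. *Suppose there are $N$ actions, with losses in an interval of length 2. Then MW tuned to $n$ steps has regret at most $\sqrt{2n\ln N}$ on every sequence of at most $n$ steps.*

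## 4 SPARE algorithm

The space of policies has dimension $2(d-1)$, which is too large to search. SPARE instead searches over one number per group, the relative cost of a false positive, and leaves the choice of experts to MW. Sections 4.1 and 4.2 concern memoryless populations.

### 4.1 SPARE mechanism

Fix a failure probability $\delta$, and set
$$\Lambda=\ln(dT/\delta),\qquad \epsilon=(H\Lambda/T)^{1/4},\qquad n=\lceil2\Lambda/\epsilon^2\rceil.$$
Let $m$ be the least power of two with $m\ge1/\epsilon$.

**Probe Step.** At a grid point $\theta=(\theta_A,\theta_B)\in\{0,1/m,\dots,1\}^2$, each group $z$ has two modes.

- In *coin mode*, $\pi_z$ puts weight $1-\theta_z$ on $f_+$ and $\theta_z$ on $f_-$.
- In *learning mode*, $\pi_z$ comes from a fresh MW instance. It charges $\theta_z$ for a false positive and $1-\theta_z$ for a false negative in group $z$, and nothing in the other group. If $\theta_z\in\{0,1\}$, learning mode is defined to be coin mode.

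A probe consists of four *runs*, one for each pair of modes. A run makes $n$ announcements, holds each for $H$ rounds, and uses only the last individual of each. It stores its $n$ policies and the table of these $n$ individuals. In this table the learner is charged its expected loss under the announced policy.

**Optimization Step.** For $x=(\tau,\theta_A,\theta_B)$ in the box $X=[-1,2]\times[0,1]^2$, let
$$\alpha=\min\{1,\max\{0,\tau\}\},\qquad\chi_A=\max\{0,-\tau\},\qquad\chi_B=\max\{0,\tau-1\}.$$
Define a distribution on runs as follows. Choose a corner of the grid cell containing $\theta$, with bilinear interpolation weights. Independently, put each group $z$ in coin mode with probability $\chi_z$. Let $M(x)$ be the resulting average of the stored tables.

Using the entries of $M(x)$, let $\nu_z$ be the vector $(\theta_zc_{z,-},(1-\theta_z)c_{z,+})$, scaled so that its entries sum to one. Define
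$$\begin{aligned}
E_1&=(\mathrm{FPR}_A-\mathrm{FNR}_A)-(\mathrm{FPR}_B-\mathrm{FNR}_B),\\
E_2&=\alpha\nu_{A,-}+(1-\alpha)\nu_{B,-}-c_-,\\
E_3&=(\mathrm{FPR}_A+\mathrm{FNR}_A)-(\mathrm{FPR}_B+\mathrm{FNR}_B).
\end{aligned}$$
The equations $E_1=E_3=0$ express equalized odds. The equation $E_2=0$ says that the costs used in the two groups combine to the overall error.

Put $\Phi(x)=(E_3,\ E_1-E_2,\ -E_1-E_2)$. We call $x$ a *rest point* if, for each $i$,

- $\Phi_i(x)\le\epsilon$ unless $x_i$ is at the upper end of its interval, and
- $\Phi_i(x)\ge-\epsilon$ unless $x_i$ is at the lower end.

SPARE finds a rest point by probing the boundary of the unit square and then repeatedly quartering the square. A parity count, described in Appendix A.2, tells it which quarter to keep. If some run has a subset mass below $\beta/2$, it gives up.

**Replay Step.** A rest point defines a distribution on stored policies: draw a run as above, then one of its $n$ policies uniformly. SPARE divides the remaining rounds in these proportions and holds each policy for one consecutive block.

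### 4.2 Theoretical Analysis of SPARE

All proofs are in the appendix.

#### Regret and fairness bound

In the next two lemmas, assume that $\epsilon\le\beta/2$ and that every run performed has all subset masses at least $\beta/2$.

**Lemma 2 (Search).** *A rest point can be found with at most $8m$ probes and $\mathrm{poly}(m/\beta)$ further computation.*

**Lemma 3 (Rest points).** *Every rest point $x$ satisfies $V(M(x))=O(\epsilon/\beta^2)$.*

**Theorem 2 (Upper Bound).** *On every memoryless population with two groups, SPARE runs in polynomial time and, with probability at least $1-\delta$,*
$$V(M_T)\le\frac C{\beta^2}\Big(\frac{H\ln(dT/\delta)}T\Big)^{1/4},$$
*where $C$ is an absolute constant.*

**Implication of the theoretical result.** The bound applies to the decisions actually made, including those made while probing. The gap vanishes however biased the non-constant experts are. If an expert has gap at most $\epsilon_0$ on the run, Lemma 1 shows that $\mathrm{OPT}$ exceeds its error by at most $\epsilon_0$. SPARE's cumulative regret to that expert is then at most $\epsilon_0T+\tilde O(T^{3/4})$.

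#### Optimal balance between regret and fairness

**Theorem 3 (Lower Bound).** *There is an absolute constant $c_1>0$ such that the following holds for all large $T$. For every learner, there is a memoryless population with two groups, $H=1$, $\beta=1/4$ and $d=O(\sqrt T)$ on which*
$$\Pr\big[V(M_T)\ge c_1T^{-1/4}\big]\ge\tfrac12.$$

Both bounds reflect the same count. To reach accuracy $\epsilon$, a learner must examine about $1/\epsilon$ locations and spend about $1/\epsilon^2$ rounds on each. These rounds may form only an $\epsilon$ fraction of the final record, so $T\approx\epsilon^{-4}$.

### 4.3 Many groups and long memory

With $K$ groups, the grid above would have dimension $K$. If the population has memory, replay also fails, since a repeated policy may meet a new reaction. A different algorithm overcomes both problems.

**Theorem 4.** *There is a learner that, on every reactive population with $K$ groups, satisfies*
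$$\mathbb E\,V(M_T)\le\frac C\beta\Big(\frac{HK^2\ln(Kd)}T\Big)^{1/10},$$
*where $C$ is an absolute constant.*

The exponent does not depend on $K$, because two groups always suffice to certify that a fair policy is optimal. The learner sorts its announcements into batches, most of which are nearly fair and optimal on their own. It spends almost all of its time on one batch, chosen at random in advance.

## 5 Case studies

Both examples use only the experts $f_+$ and $f_-$.

### 5.1 Case study: no fixed policy works

This example adapts one of Perdomo et al. [2020]. Let the groups be equally likely and independent of the label. Let the base rate be $1/4$ if the policy's average acceptance probability is at least $1/2$, and $3/4$ otherwise. Every fixed policy has error at least $1/2$ on the population it attracts, where $\mathrm{OPT}=1/4$. So the learner must use several policies.

### 5.2 Case study: a population with a clock

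The two-phase argument of Blum et al. [2018] shows that $D$ cannot also depend on the round number. Give the subsets $(A,+),(A,-),(B,+),(B,-)$ masses $(0.3,0.2,0.3,0.2)$ in the first half of the run and $(0.1,0.4,0.2,0.3)$ in the second.

A learner with vanishing violation must accept almost everyone in the first half, since that distribution might persist. Suppose it rejects fractions $u$ of group $A$ and $v$ of group $B$ in the second half. Up to vanishing terms, equalized odds requires $u/4=2v/5$ and $2u/3=3v/5$. Hence $u=v=0$, and the error is $0.55$, while $\mathrm{OPT}=0.45$.

## 6 Discussion

Arbitrary reaction to announced policies is compatible with equalized odds and vanishing regret. For two groups without memory, the optimal exponent is $1/4$. Both upper bounds also hold when labels are delayed by up to $H$ rounds, a case raised by Sun et al. [2019]: it suffices to hold each announcement $H$ rounds longer.

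The guarantees concern the pooled record at a known horizon, and individual periods may be unfair. Regret is measured on the people who actually arrived, not on those whom another policy would have attracted. Reactions to how long past policies were held are covered only during the settling time.

**Future work.** We do not know the optimal exponent in Theorem 4, or whether its learner can be made efficient. The optimal dependence on $H$ and $\beta$ is also open. The lower bound uses a growing number of experts and a discontinuous reaction, so faster rates may be possible without these.

## Appendix: Proofs

Constants hidden in $O(\cdot)$ are absolute. Appendices A.5 and A.6 set their own parameters.

### A.1 Proof of Lemma 1

The middle expression is at most $\mathrm{OPT}$, by taking all $v_z$ equal. Conversely, take a minimizer $(v_z)$ and let $r$ be its coordinatewise maximum. The constant experts give $c\cdot r\le\min\{c_-,c_+\}$, so $r_-+r_+\le1$.

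The triangle $\{r':r'\ge v_z,\ r'_-+r'_+\le1\}$ has one vertex at $v_z$ and two on the segment from $(1,0)$ to $(0,1)$. It therefore lies in $\mathcal R_z$. Thus $r\in\bigcap_z\mathcal R_z$, which proves the first equality.

The second equality is the minimax theorem, since $\sum_yc_y\max_zv_{z,y}=\max_\lambda\sum_z\lambda_z\cdot v_z$. Finally, all rates are $O(1/\beta)$-Lipschitz in the table, and the middle expression is $O(1)$-Lipschitz in $c$ and the expert rates. ∎

### A.2 Proof of Lemma 2

Above a probed cell or edge, the entries of $M(x)$ are $O(m)$-Lipschitz and all denominators are at least $\beta/2$. So $\Phi$ is $O(m/\beta)$-Lipschitz there. Refine the grid to cubes of side $\Theta(\epsilon\beta/m)$ on which each $\Phi_i$ varies by at most $\epsilon$. Triangulate the cubes compatibly, without adding vertices.

Call coordinate $i$ *high* at a vertex $x$ if $x_i$ is at its upper end, or if $x_i$ is not at its lower end and $\Phi_i(x)<0$. Label the vertex by its smallest high coordinate, or by 0 if there is none. A *door* is a triangle with labels $0,1,2$.

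Label 0 does not occur on an upper face of $X$, and label $i$ does not occur on the lower face of coordinate $i$. So all doors on $\partial X$ lie on the face $x_3=0$. On the boundary of this face, edges labelled $0,1$ occur only along the side $x_2=0$. That side carries only these two labels, starts with 0 and ends with 1. It therefore has an odd number of such edges. A door has exactly one such edge, and any other triangle of the face has zero or two. Hence $\partial X$ has an odd number of doors.

We maintain a grid square $S$ whose boundary has been probed and whose walls $[-1,2]\times\partial S$ contain an odd number of doors. Initially $S=[0,1]^2$, at a cost of $4m$ probes. Probe the two midlines of $S$. Labels above a grid line depend only on probes on that line, so we can count the doors on the walls of each quarter. Interior walls are counted twice, so some quarter has an odd count, and we keep it. We reach a single cell after at most $2m+m+\dots\le4m$ further probes.

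A tetrahedron with all four labels has exactly one door, and any other has zero or two. The faces $\tau\in\{-1,2\}$ have no doors. So above the final cell there is a tetrahedron with all four labels, which we find by enumeration.

Take its vertex labelled 0. For each face of $X$ that the tetrahedron touches, move the corresponding coordinate onto that face. The resulting point $x$ lies in the same small cube. If $x_i$ is not at its lower end, the vertex labelled 0 has $\Phi_i\ge0$, so $\Phi_i(x)\ge-\epsilon$. If $x_i$ is not at its upper end, the vertex labelled $i$ has $\Phi_i<0$, so $\Phi_i(x)\le\epsilon$. ∎

### A.3 Proof of Lemma 3

The table $M(x)$ has three properties.

(a) If $\theta_z=0$, then $r_z=(1,0)$ and $\nu_{z,-}=0$. If $\theta_z=1$, then $r_z=(0,1)$ and $\nu_{z,-}=1$.

(b) If $\chi_z=1$, then $\mathrm{FPR}_z+\mathrm{FNR}_z\ge1-2\epsilon$. Indeed, every contributing run has rates within $1/m$ of $(1-\theta_z,\theta_z)$, and each pooled rate is a weighted average of these.

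(c) If $\chi_z=0$, then $\nu_z\cdot r_z\le\nu_z\cdot r+4\epsilon/\beta$ for all $r\in\mathcal R_z$.

To prove (c), consider
$$\theta_z(L_{z,-}-L_{f,z,-})+(1-\theta_z)(L_{z,+}-L_{f,z,+}).$$
For a learning-mode run, evaluated at its own grid value, this is at most $\epsilon$ by Theorem 1. At grid values 0 and 1 the same holds because the learner's cost is zero. Moving to $\theta_z$ changes the expression by at most $1/m\le\epsilon$. Now average over runs and divide by $\theta_zc_{z,-}+(1-\theta_z)c_{z,+}\ge\beta/2$.

**Bounding $E_1$ and $E_2$.** Suppose $\Phi_2<-\epsilon$. Then $\theta_A=0$, so $E_1\ge0$ by (a). Hence $\Phi_3\le\Phi_2<-\epsilon$, and $\theta_B=0$. But then $E_2=-c_-$ and $\Phi_2>0$, a contradiction.

Suppose $\Phi_2>\epsilon$. Then $\theta_A=1$ and $E_1\le0$, so $\Phi_3>\epsilon$ and $\theta_B=1$. But then $E_2=c_+$ and $\Phi_2<0$, again a contradiction.

Exchanging the groups gives $|\Phi_3|\le\epsilon$ as well. Therefore $|E_1|,|E_2|\le\epsilon$.

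**Bounding $E_3$.** If $E_3>\epsilon$, then $\tau=2$, so $\alpha=1$, $\chi_A=0$ and $\chi_B=1$. Since $|E_2|\le\epsilon$, the smaller entry $\nu_{\min}$ of $\nu_A$ is at least $\beta-\epsilon\ge\beta/2$. Applying (c) to the constant experts gives
$$\nu_{\min}(\mathrm{FPR}_A+\mathrm{FNR}_A)\le\nu_A\cdot r_A\le\nu_{\min}+4\epsilon/\beta.$$
With (b), this yields $E_3\le8\epsilon/\beta^2+2\epsilon$. The case $E_3<-\epsilon$ is symmetric. Hence $\mathrm{Gap}\le(|E_1|+|E_3|)/2=O(\epsilon/\beta^2)$.

**Bounding the regret.** Put $\lambda_A=\alpha\nu_A$ and $\lambda_B=(1-\alpha)\nu_B$, so that $\lambda_A+\lambda_B=c+(E_2,-E_2)$. If $\lambda_z\ne0$, then $\chi_z=0$ and (c) applies. For a point $r^*$ attaining $\mathrm{OPT}$,
$$\begin{aligned}
\sum_{z,y}L_{z,y}&\le\lambda_A\cdot r_A+\lambda_B\cdot r_B+\epsilon+2\,\mathrm{Gap}\\
&\le(\lambda_A+\lambda_B)\cdot r^*+O(\epsilon/\beta^2)\le\mathrm{OPT}+O(\epsilon/\beta^2).\qquad∎
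\end{aligned}$$

### A.4 Proof of Theorem 2

Since $V\le1$, we may assume that $\epsilon/\beta^2$ is below a small constant. By Lemma 2, probing takes at most $32mnH=O(H\Lambda/\epsilon^3)=O(\epsilon T)$ rounds.

Compare each run's table with the average of $M(\pi,D(\pi))$ over its stored policies. Each entry of the difference is an average of $n$ martingale differences, each with range of length at most one. By Azuma's inequality and a union bound, all these entries are at most $\epsilon$ in absolute value with probability at least $1-\delta/2$. On this event every run has subset masses at least $\beta/2$, so Lemmas 2 and 3 apply.

Replay uses at most $16n$ policies, so settling and rounding affect $O(nH)=O(\epsilon T)$ rounds. Every other replay round is a fresh draw from the same $D(\pi)$ that its policy met during probing. By Hoeffding's inequality, $M_T$ is entrywise within $O(\epsilon)$ of $M(x)$, except with probability $\delta/2$. Lemmas 1 and 3 now give $V(M_T)=O(\epsilon/\beta^2)$. ∎

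### A.5 Proof of Theorem 3

Let $c_0$ be a small constant and $C_0$ a large one. Set
$$n=\lceil C_0T^{1/4}\rceil,\qquad\epsilon=1/n,\qquad m=n^2,\qquad\zeta=c_0\epsilon.$$
Hidden constants do not depend on $c_0$ or $C_0$. We take $T$ large, so that $1/m=\epsilon^2\le\zeta$.

**Step 1: a planar field with one hidden defect.** Let $\sigma$ be a permutation of $\{1,\dots,n\}$, and let $e=\sigma^{-1}(1)$. Put $S(i)=\sigma(i)$ for $i\ne e$, and $S(e)=e$. Put $P(j)=\sigma^{-1}(j)$ for $j\ne1$, and $P(1)=0$. Define the integers
$$a(i,j)=\mathbf 1[S(i)\le j]-\mathbf 1[i\le j],\qquad b(i,j)=\mathbf 1[P(j)\le i]-\mathbf 1[j\le i].$$
For $1\le i,j\le n$,
$$[a(i,j)-a(i,j-1)]-[b(i,j)-b(i-1,j)]=\mathbf 1[S(i)=j]-\mathbf 1[P(j)=i],\tag{1}$$
which is zero unless $i=j=e$.

We define a unit vector field $G=(G_A,G_B)=(\cos2\pi\phi,-\sin2\pi\phi)$ on $[0,n]^2$ through a phase $\phi$ taken modulo 1. On grid edges, for $u,v\in[0,1]$, set
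$$\phi(i-1+u,j)=u\,a(i,j),\qquad\phi(i,j-1+v)=v\,b(i,j).$$
On each unit square $(i,j)\ne(e,e)$, set
$$\phi(i-1+u,j-1+v)=u(1-v)\,a(i,j-1)+uv\,a(i,j)+v\,b(i-1,j).$$
By (1), this agrees modulo 1 with the values on all four edges. Inside the square $(e,e)$, called the *defect*, set $\phi=0$.

On the boundary of $[0,n]^2$ the phase is zero, except that $\phi(0,v)=v$ for $v\in[0,1]$. So the boundary values do not depend on $\sigma$, and they have winding number $+1$.

Extend $G$ to $Y=[-n,2n]^2$ as follows. On $\partial Y$, let $G$ point directly away from the center of $Y$. This also has winding number $+1$. Choose continuous lifts of the two boundary angles that differ by $O(1)$, and interpolate linearly between them along rays from the center. The field has three properties.

- (G1) $|G|=1$, and $G$ is $O(1)$-Lipschitz on any ball, intersected with $Y$, that misses the closed defect.
- (G2) $G_z\ge1/\sqrt2$ on the side $x_z=2n$, and $G_z\le-1/\sqrt2$ on the side $x_z=-n$.
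- (G3) On the square $(i,j)$, $G$ depends on $\sigma$ only through $S(i)$ and $P(j)$. Outside $[0,n]^2$ it does not depend on $\sigma$.

**Step 2: the population.** Each subset always has probability $1/4$. Write $\langle s,h\rangle$ for the rate pair $(\frac14+h+s,\frac14+h-s)$. All vector operations below use these coordinates. The constant experts are at $\langle\pm\frac12,\frac14\rangle$. The other experts are numbered $0,\dots,m$.

Given a policy, let $p_z$ be $\pi_z$ conditioned on the numbered experts, or uniform if they have no weight. Let $k_z$ be the smallest median of $p_z$. Put $\psi_{z,i}=\operatorname{sign}(i-k_z)$ for $i\ne k_z$, and choose $\psi_{z,k_z}\in[-1,1]$ so that $\sum_ip_z(i)\psi_{z,i}=0$. This is possible because $k_z$ is a median. Note that $\psi_{z,k_z}\ge0$ if $k_z=m$, and $\psi_{z,k_z}\le0$ if $k_z=0$.

The *position* of the policy is the point $x\in Y$ with $x_z=-n+3nk_z/m$. With $G=G(x)$, define
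$$\rho_A=\epsilon\Big\langle\frac{G_A+G_B}2,\frac{G_B-G_A}4\Big\rangle,\qquad\rho_B=\langle0,0\rangle.$$
Let $\xi_A=1$, $\xi_B=-1$ and $\kappa_k=(2-k/m)/20$. Expert $i$ is given the following rates in group $z$:
$$\rho_z+\frac{\psi_{z,i}}{20}\langle\xi_z,-\kappa_{k_z}\rangle.\tag{2}$$
In particular, the mixture $p_z$ has rates $\rho_z$.

To realize (2), toss a fair coin for each individual. On heads, all numbered experts make one common decision, with rates $2\rho_z$. On tails, they decide independently, with rates equal to twice the second term of (2). All error probabilities lie in $[0.1,0.4]$.

The permutation affects only the common decision. So for a fixed policy, the distributions under two permutations have Kullback–Leibler divergence $O(\epsilon^2)$. They are identical if the two fields agree at $x$.

**Step 3: a successful learner stays near the defect.** Fix any sequence of $T$ policies, one per round. A bar denotes an average over rounds, and $\bar M$ is the average expected table. We claim that
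$$V(\bar M)\le\zeta\quad\Longrightarrow\quad\overline{|x_A-e|}\le3.\tag{3}$$

Assume $V(\bar M)\le\zeta$. In our coordinates, the dual formula of Lemma 1 provides functionals
$$\varphi_z\langle s,h\rangle=\alpha_zh+\xi_z\mu s,\qquad\alpha_A+\alpha_B=1,\qquad|\mu|\le\min\{\alpha_A,\alpha_B\},$$
such that $\mathrm{OPT}=\frac14+w_A+w_B$, where $w_z=\min_f\varphi_z(r_{f,z})$.

Let $g_z(k)=\mu-\alpha_z\kappa_k$. This function is either identically zero or strictly increasing, with steps of at most $1/m$. Let $i_z$ minimize $|g_z|$. In rounds with $k_z\ne i_z$, we have $\psi_{z,i_z}g_z(k_z)=-|g_z(k_z)|$.

In rounds with $k_z=i_z$, the same product is at most $1/m$. Indeed, if $g_z$ changes sign or vanishes, then $|g_z(i_z)|\le1/m$. Otherwise $i_z$ is an endpoint and the product is nonpositive.

Evaluating $\varphi_z$ at expert $i_z$ therefore gives
$$w_z\le\varphi_z(\bar\rho_z)-\frac{\Delta_z}{20}+\frac1m,\qquad\Delta_z=\overline{\mathbf 1[k_z\ne i_z]\,|g_z(k_z)|}.\tag{4}$$
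In particular, $w_z\le O(\epsilon)$.

Let $\gamma_z$ and $\gamma'_z$ be the average weights that group $z$ puts on the constants $\langle\xi_z/2,1/4\rangle$ and $\langle-\xi_z/2,1/4\rangle$. The learner's error is at least $\frac14+\frac18\sum_z(\gamma_z+\gamma'_z)-O(\epsilon)$, and at most $\frac14+w_A+w_B+\zeta$. It follows that all four weights are $O(\epsilon)$, and that $w_z\ge-O(\epsilon)$. The learner's rates are thus
$$r_z=\bar\rho_z+\gamma_z\langle\xi_z/2,1/4\rangle+\gamma'_z\langle-\xi_z/2,1/4\rangle+O(\epsilon^2).\tag{5}$$

Since the gap and regret are at most $\zeta$, we have $\varphi_A(r_A)+\varphi_B(r_B)\le w_A+w_B+O(\zeta)$. Substituting (4) and (5),
$$\sum_z\Big[\frac{\Delta_z}{20}+\gamma_z\Big(\frac{\alpha_z}4+\frac\mu2\Big)+\gamma'_z\Big(\frac{\alpha_z}4-\frac\mu2\Big)\Big]\le O(\zeta).$$
The numbers $\alpha_z/4\pm\mu/2$ are values of $\varphi_z$ at constant experts, so they are at least $w_z\ge-O(\epsilon)$. Each of the six terms is therefore at least $-O(\epsilon^2)$, and hence
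$$\Delta_z\le O(\zeta),\qquad\gamma_z(\alpha_z+2\mu)\le O(\zeta),\qquad\gamma'_z(\alpha_z-2\mu)\le O(\zeta).\tag{6}$$
Next apply the functionals $s-2h$ and $s+2h$ to $r_A-r_B=O(\zeta)$. Writing $z'$ for the other group, (5) gives
$$\epsilon\bar G_z=\gamma'_z-\gamma_{z'}+O(\zeta).\tag{7}$$

Suppose first that $|\mu|\le1/80$, and choose $z$ with $\alpha_z\ge1/2$. Then $g_z\le-1/80$ and $i_z=m$. By (6), $k_z=m$ in all but an $O(\zeta)$ fraction of rounds, so $\bar G_z\ge1/2$ by (G2). But (6) also gives $\gamma'_z=O(\zeta)$, so $\bar G_z\le O(c_0)$ by (7). This is a contradiction for small $c_0$.

Hence $|\mu|>1/80$, and so $\alpha_A,\alpha_B>1/80$. Let $x^*$ be the position corresponding to $(i_A,i_B)$. We have
$$|g_z(k)|\ge\tfrac12|g_z(k)-g_z(i_z)|=\frac{\alpha_z|k-i_z|}{40m}.$$
So (6) gives $\overline{|x-x^*|}=O(n\zeta)=O(c_0)$.

Suppose that $x^*$ is at distance more than 1 from the defect. By (G1), $|\bar G-G(x^*)|=O(c_0)$, and $|G_z(x^*)|\ge1/\sqrt2$ for some $z$. There are two cases.

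- If $G_z(x^*)>0$, then $\gamma'_z\ge\epsilon/2$ by (7). By (6), $\mu\ge\alpha_z/2-O(c_0)>\alpha_z/10$. So $g_z>0$ and $i_z=0$, contradicting (G2).
- If $G_z(x^*)<0$, then $\gamma_{z'}\ge\epsilon/2$ by (7). By (6), $\mu\le-\alpha_{z'}/2+O(c_0)<0$. So $g_z<0$ and $i_z=m$, again contradicting (G2).

Therefore $|x_A^*-e|\le2$, which proves (3).

**Step 4: the defect takes $\Omega(n^3)$ rounds to locate.** Let $\eta$ be a small constant, $W=\lceil\eta^2n^2\rceil$ and $T_0=\lfloor\eta nW\rfloor\le T$. Assign each point of $[0,n]^2$ to one unit square containing it. Each round then visits at most one column and one row.

Draw $\sigma$ and $e'\in\{1,\dots,n\}$ uniformly and independently. Obtain $\sigma'$ by exchanging the values of $\sigma$ at $e$ and $e'$. The map $(\sigma,e')\mapsto(\sigma',e)$ is an involution, so $e$ is uniform and independent of $\sigma'$. By (G3), the two fields differ only in columns $e,e'$ and row $\sigma(e')$.

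Stop the interaction at round $T_0$, or as soon as one of these three strips has had $W$ visits. By the chain rule, the stopped transcripts under $\sigma$ and $\sigma'$ have divergence $O(W\epsilon^2)=O(\eta^2)$. By Pinsker's inequality, their total variation distance is $O(\eta)$.

Consider the following event of the stopped transcript: either column $e$ has $W$ visits, or at least $T_0/2$ rounds have $|x_A-e|\le\eta n$. Under $\sigma'$, the unstopped interaction is independent of $e$. Markov's inequality bounds the probability of the event by
$$\frac{T_0}{nW}+\frac{2(2\eta n+1)}n=O(\eta).$$
Its probability under $\sigma$ is therefore also $O(\eta)$.

Under $\sigma$, each of $e'$ and $\sigma(e')$ is uniform and independent of the unstopped interaction. So the other two strips cause a stop with probability at most $2\eta$.

For small $\eta$, we conclude that with probability at least $3/4$ under $\sigma$, at least $T_0/2$ rounds have $|x_A-e|>\eta n$. In that case, if $C_0$ is large,
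$$\overline{|x_A-e|}\ge\frac{\eta nT_0}{2T}\ge\frac{\eta^4C_0^4}3>3,$$
and $V(\bar M)>\zeta$ by (3).

By Azuma's inequality, $M_T$ is entrywise within $O(\sqrt{\ln T/T})=o(\zeta)$ of $\bar M$ with probability $1-o(1)$. Lemma 1 then gives $V(M_T)\ge\zeta/2$ with probability at least $1/2$. This holds on average over $\sigma$, and hence for some $\sigma$. ∎

### A.6 Proof of Theorem 4

Let $\epsilon=(HK^2\ln(Kd)/T)^{1/10}$. We may assume that $\epsilon/\beta$ is below a small constant.

**Step 1: certificates.** A *certificate* is a pair $(r,w)\in[0,1]^2\times[0,1]^{2K}$ in which $w$ vanishes outside at most two groups. Its *tests* are the following $O(Kd)$ linear functions of a table, all with values in $[-1,1]$:
$$\pm(L_{z,y}-r_yc_{z,y}),\qquad\pm\Big(\sum_zw_{z,y}c_{z,y}-\beta c_y\Big),\qquad\sum_yw_{z,y}(L_{z,y}-L_{f,z,y}).$$
The largest test is always nonnegative.

*Soundness.* Suppose all tests are at most $u$ on a table with subset masses at least $\beta/2$. We show that $V=O(u/\beta)$. The first tests put every $r_z$ within $2u/\beta$ of $r$. Let $\lambda_{z,y}=w_{z,y}c_{z,y}$, and let $r^*$ attain $\mathrm{OPT}$. Since at most two groups have nonzero weights,
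$$\beta\,c\cdot r\le\sum_z\lambda_z\cdot r+2u\le\sum_z\lambda_z\cdot r_z+6u\le\sum_z\lambda_z\cdot r^*+8u\le\beta\,\mathrm{OPT}+10u.$$
Both the gap and the regret are therefore $O(u/\beta)$.

*Completeness.* Let $\mathcal Q$ be the compact convex set of distributions with all subset masses at least $\beta$. For $q\in\mathcal Q$, let $\Pi(q)$ be the set of exactly fair policies whose error on $q$ equals $\mathrm{OPT}$. We show that for $\pi\in\Pi(q)$, some certificate has all tests at most 0 on $M(\pi,q)$.

By Lemma 1, the common rate pair $r$ of $\pi$ minimizes $c\cdot r$ over the planar polyhedron $\bigcap_z(\mathcal R_z+\mathbb R_+^2)$. By linear programming duality and Carathéodory's theorem, $c$ is a nonnegative combination of the inner normals of at most two constraints that are tight at $r$. These normals are nonnegative. Collecting them by group gives $\lambda_z\ge0$, nonzero for at most two groups, with
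$$\sum_z\lambda_z=c,\qquad\lambda_z\cdot r\le\lambda_z\cdot r_{f,z}\ \text{ for all }f,z.$$
Take $w_{z,y}=\beta\lambda_{z,y}/c_{z,y}$.

Let $\mathcal C$ be the set of certificates whose coordinates are multiples of $\epsilon$. Its size is $N=O(K^2\epsilon^{-6})$. Rounding a certificate down into $\mathcal C$ changes each test by at most $\epsilon$.

**Step 2: one policy for all certificates.** For each $j\in\mathcal C$, let $g_j$ be any convex combination of its tests. We claim that there are a policy $\pi$ and a distribution $p$ on $\mathcal C$ such that
$$\sum_jp_j\,g_j(M(\pi,q))\le\epsilon\quad\text{for every }q\in\mathcal Q.\tag{8}$$
We use a fixed point, in the spirit of deterministic calibration [Kakade and Foster, 2008]. Map $(\pi,p,q)$ to the set of triples $(\pi',p',q')$ such that:

- $\pi'\in\Pi(q)$;
- $p'$ minimizes the left side of (8), given $\pi$ and $q$;
- $q'$ maximizes it, given $\pi$ and $p$.

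These sets are nonempty and convex. The graph is closed, because rates and $\mathrm{OPT}$ are continuous on $\mathcal Q$ by Lemma 1. Kakutani's theorem gives a fixed point $(\pi,p,q)$. There, the maximum over $\mathcal Q$ of the left side of (8) equals $\min_jg_j(M(\pi,q))$. By completeness and rounding, this is at most $\epsilon$.

**Step 3: the learner.** Let
$$n=\lceil\epsilon^{-2}\ln(Kd)\rceil,\qquad B=\lceil N/\epsilon\rceil,\qquad T_0=BnH=O(\epsilon T).$$
Announcements are sorted into *batches*, numbered in the order in which they are opened. Each batch belongs to one certificate and closes when it has $n$ announcements. It has its own MW instance over that certificate's tests, which treats test values as gains. Each certificate has at most one open batch.

Draw $J$ uniformly from $\{1,\dots,B\}$. For $i=1,\dots,Bn$:

1. Let $g_j$ be the MW average of the tests in the open batch of $j$, or their uniform average if there is none. Choose $(\pi^i,p^i)$ satisfying (8), by a fixed rule that does not use $J$.
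2. Draw $j_i\sim p^i$. Assign $i$ to the open batch of $j_i$, opening one if needed.
3. Announce $\pi^i$ and hold it for $H$ rounds. Let $M_i$ be the table of the last individual, with the learner charged its expected loss. Update the batch's MW instance on $M_i$.
4. If this is batch number $J$, keep $\pi^i$ for $\lfloor(T-T_0)/n\rfloor$ extra rounds and ignore their data.

Keep the last policy for any remaining rounds.

**Step 4: analysis.** The distribution $q_i=D(\pi^1,\dots,\pi^i)$ does not depend on durations. So the sequence $(\pi^i,j_i,M_i)_i$ is independent of $J$.

Between $B$ and $B+N\le2B$ batches are opened, and at most $N$ remain open at the end. Batch $J$ is therefore full with probability at least $1-N/B\ge1-\epsilon$.

For a batch $b$, let $U_b=\max_g\sum_{i\in b}g(M_i)\ge0$, where $g$ ranges over its tests. Given the past and $\pi^i$, the draw $j_i$ is independent of $M_i$. So (8) shows that the MW gain at each step has conditional expectation at most $\epsilon$. Summing Theorem 1 over batches gives
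$$\mathbb E\sum_bU_b\le\epsilon Bn+2B\cdot O(\epsilon n).$$
Since $J$ is uniform and independent of these quantities, $\mathbb EU_J=O(\epsilon n)$.

For a fixed batch number and test index, $\sum_{i\in b}[g(M(\pi^i,q_i))-g(M_i)]$ is a martingale with at most $n$ predictably selected, bounded increments. Azuma's inequality and a union bound over tests give
$$\mathbb E\max_g\frac1n\sum_{i\in\text{batch }J}g(M(\pi^i,q_i))=O(\epsilon).$$

When batch $J$ is full, its extra rounds make up a $1-O(\epsilon)$ fraction of the run, with equally many for each of its announcements. Given $J$ and the sequence $(\pi^i,j_i,M_i)_i$, they are independent draws from the corresponding $q_i$. By Hoeffding's inequality, and since batch $J$ fails to be full with probability at most $\epsilon$, the largest test of its certificate on $M_T$ has expectation $O(\epsilon)$.

Finally, all but at most $T_0$ rounds are fresh draws from distributions in $\mathcal Q$. So all subset masses of $M_T$ are at least $\beta/2$, except with probability $2K\exp(-\Omega(\beta^2T))=O(\epsilon)$. Soundness gives $\mathbb EV(M_T)=O(\epsilon/\beta)$. ∎
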